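# Falsifiability and Free Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olszewski and Sandroni (2011) showed that refutation contracts can screen informed from uninformed experts when a theory specifies every probability. We ask when screening survives the presence of free parameters. Outcomes are finite, experts maximize their worst-case payoff, and an unknown parameter determines which of finitely many laws applies at each value of an exogenous covariate. For every closed parameter space over a countable set of covariate values, one of two extremes obtains. If the space contains a *tree of exceptions*, an infinite hierarchy of ad hoc adjustments, then no bounded Borel contract screens. Otherwise, one refutation contract rarely penalizes a true theory and, on a topologically generic set of paths, penalizes a randomizing expert with probability one. Any fixed number of unknown cutoffs in one variable is compatible with screening. Two unknown cutoffs in two variables are not.

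Popper (1968) knew that a theory confronted with adverse evidence can often be saved by adjusting it. Much of his methodology is directed against this possibility. He objected to ad hoc hypotheses, which remove a difficulty and have no other testable consequence. He also proposed to rank theories by their dimension, so that a theory with fewer adjustable constants counts as more falsifiable.

Olszewski and Sandroni (2011) brought incentives into this discussion. A tester, Alice, contracts with a purported expert, Bob, who may know nothing and may draw his theory at random. They showed that neither a demand for falsifiability nor a reward for verification deters an uninformed Bob, whereas a suitable penalty for refutation does.

In their model, a theory is a single stochastic process, so nothing in it can be adjusted. Their screening contract depends on this. It finds a date after which a first nonwhite swan is unlikely, and penalizes Bob if the first nonwhite swan comes later. No such date exists for the theory that swans are white until some unknown time and black afterward. Yet an expert who knows the form of a law but not its constants is surely informed. Which free parameters can Alice permit without losing the ability to screen?

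We answer this question for theories of the switching type, familiar from threshold regression (Hansen 2000). Bob names the values that a covariate will take at each date. He also states finitely many laws, one for each regime, and these may depend on past outcomes in any way. An unknown parameter assigns a regime to each value of the covariate. Alice fixes the parameter space. An informed Bob knows a theory that is correct for some value of the parameter, but does not know the value. Every fully specified process is a theory in this sense, so Alice excludes no process in advance.

The answer turns on a single configuration. A parameter space contains a tree of exceptions if one can alter its prediction at any one of infinitely many covariate values and leave the rest of the tree undisturbed, and if each such alteration admits infinitely many further alterations of the same kind. We prove that, for closed parameter spaces over a countable set of covariate values, *a screening contract exists if and only if there is no tree of exceptions*. When there is none, a refutation contract screens. When there is one, an uninformed expert can do essentially as well as the worst-off informed expert under every bounded Borel contract, including contracts that mix rewards and penalties.

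This supports one of Popper's proposals and contradicts the other. Within the model, unlimited ad hoc adjustment is the only obstacle to screening. The number of parameters, however, is no guide. A theory may contain a thousand unknown critical temperatures, and Alice can still screen. If it may contain one critical temperature and one critical pressure, she cannot.

### Related literature

Uninformed forecasters can pass large classes of tests (Foster and Vohra 1998; Sandroni 2003; Olszewski and Sandroni 2008; Shmaya 2008). Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct tests that cannot be manipulated. The latter paper is the closest precedent for our positive result: its finite-time rejection test yields Proposition 1 for a parameter space with one point.

Al-Najjar, Sandroni, Smorodinsky, and Weinstein (2010) and Pomatto (2021) obtain screening by restricting the set of possible processes. Whitmeyer and Zhang (2026) obtain it from the expert's ability to acquire information. In the model below, the processes are unrestricted and the expert knows only a family to which the true one belongs. De Cooman and De Bock (2021) show that few paths, topologically, are random for a given nonvacuous interval forecast. Their forecaster does not randomize strategically.

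Corfield, Schölkopf, and Vapnik (2009) compare Popper's dimension with that of Vapnik and Chervonenkis (1971). Infinite trees of other kinds characterize learning rates in Bousquet et al. (2021) and Hanneke et al. (2024). One layer of our tree is a star in the sense of Hanneke and Yang (2015), and closely related configurations occur in the study of Rosenthal compacta (Krawczyk 1992; Todorčević 1999).

The proofs borrow the second-sample device of Vapnik and Chervonenkis, the dichotomy of Rosenthal (1974), and the merging argument of Blackwell and Dubins (1962). The large sets of Appendix B are modeled on countably splitting families (Spinas 2004).

### Motivating Idea: Ad Hoc Exceptions

Suppose that swans are white in regime 0, and are black with probability one half in regime 1. Bob wants to allow for a world of white swans, and also for a first black swan at any date.

He might let regime 1 apply when the covariate $x_t$ is at least an unknown number $\theta$, with $x_t$ increasing in $t$. The value $\theta=x_t$ then excuses a black swan at date $t$. But it also puts every later date in regime 1. The excuse has other consequences, and a long run of white swans discredits it.

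Suppose instead that $x_t$ is an interval, and that regime 1 applies when $\theta\in x_t$. If the intervals are disjoint, a value in $x_t$ excuses a black swan at date $t$ and changes nothing else. This is an ad hoc exception.

One layer of exceptions does not protect Bob, since he may be surprised twice. But each interval contains infinitely many disjoint subintervals, which can serve as covariates at other dates, and so on without end. We will show that this endless supply defeats every contract, and that nothing less does.

## I. Basic Definitions

At each date $t=1,2,\ldots$, an outcome is observed from a finite set $S$ with $n\ge2$ elements. Let $H$ be the set of finite histories, $|h|$ the length of $h$, and $\Omega=S^{\mathbb N}$ the set of paths. The first $t$ outcomes of a path $s$ form the history $s_t$. The set $\Delta(\Omega)$ of probability measures carries the weak-$*$ topology.

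Let $X$ be a nonempty countable set of *covariate values* and $R$ a finite set of *regimes*, both discrete. A *parameter* is a function $\theta:X\to R$. A *parameter space* is a nonempty set $\Theta\subseteq R^X$ that is closed in the product topology, and hence compact. A family that is not closed can be replaced with its closure. This adds no new pattern of regimes on any finite set of dates.

**Definition 1.** *A theory is a pair $f=(x,\pi)$, where $x=(x_1,x_2,\ldots)\in X^{\mathbb N}$ and $\pi:H\times R\to\Delta(S)$. For $\theta\in\Theta$, the measure $P_{f,\theta}$ draws the outcome at date $t$, after a history $h$ of length $t-1$, from $\pi(h,\theta(x_t))$.*

A theory asserts that the data follow $P_{f,\theta}$ for some $\theta\in\Theta$. The set $\mathcal T$ of theories is a Polish space under the product topology.

The covariate is part of Bob's description of the world, and is not an intervention. It depends only on the date. This restriction matters. With two outcomes and a covariate that depends on past outcomes, Bob could make the data spell out the binary digits of an unknown cutoff, and his theory would permit every path.

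A *contract* specifies a transfer $r(f,h)$ for each announced theory $f$ and history $h$. We require that $r$ be Borel in $f$, that the series

$$U(f,s)=r(f,\varnothing)+\sum_{t\ge1}r(f,s_t) \tag{1}$$

converge for all $f$ and $s$, and that $U$ be bounded. Following Olszewski and Sandroni (2011), we speak of a *verification contract* if all transfers after date zero are nonnegative, and of a *refutation contract* if they are all nonpositive. Declining the contract yields zero.

An informed expert knows that some theory $f$ is true, and considers every parameter possible. He may announce any theory $g$. An uninformed expert considers every path possible, and may draw his announcement from any $\zeta\in\Delta(\mathcal T)$. The relevant payoffs are

$$V_I=\inf_{f\in\mathcal T}\ \sup_{g\in\mathcal T}\ \inf_{\theta\in\Theta}\int U(g,s)\,dP_{f,\theta}(s),
\qquad
V_U=\sup_{\zeta}\ \inf_{s\in\Omega}\int U(g,s)\,d\zeta(g). \tag{2}$$

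**Definition 2.** *A contract screens if $V_I>0>V_U$.*

We require strict inequalities so that screening does not rest on the breaking of ties. Whenever $V_I>V_U$, a change in the initial transfer produces a screening contract.

A *node* is a nonempty finite sequence of natural numbers. Its *children* are its extensions by one term. Write $u\preceq v$ if $u$ is an initial segment of $v$, possibly equal to $v$.

**Definition 3.** *A tree of exceptions in $\Theta$ assigns to each node $u$ a covariate value $\xi_u$, a regime $y_u$, and a parameter $\theta_u\in\Theta$, so that for all nodes $u$ and $v$,*

$$\theta_v(\xi_u)=y_u\quad\text{if and only if}\quad u\preceq v. \tag{3}$$

Think of $y_u$ as the exceptional regime at $\xi_u$. Moving from a node to one of its children keeps all previous exceptions and adds exactly one more.

## II. Refutation with Free Parameters

A *test* specifies, for each theory $f$, the finite histories at which $f$ is refuted, with Borel dependence on $f$. A theory is refuted on a path if it is refuted at some initial history of that path.

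**Proposition 1.** *Suppose that $\Theta$ contains no tree of exceptions. For every $\varepsilon\in(0,1)$ there is a test with the following properties.*

*(i) For all $f\in\mathcal T$ and $\theta\in\Theta$, the theory $f$ is refuted with $P_{f,\theta}$-probability at most $\varepsilon$.*

*(ii) For every $\zeta\in\Delta(\mathcal T)$, the paths on which $\zeta$-almost every theory is refuted form a dense $G_\delta$ subset of $\Omega$.*

Take $\varepsilon<1/2$. If Alice pays $2\varepsilon$ for a theory and charges $1$ upon its refutation, then $V_I\ge\varepsilon$ and $V_U=2\varepsilon-1$. This refutation contract screens.

### A. *Intuition for Proposition 1*

Call one outcome white and all others black. After each black swan, every parameter predicts a sequence of hazard rates for the next one. A parameter is dropped if its cumulative hazard grows large while no black swan appears.

Consider the parameters that would never be dropped for this reason. Each has summable hazards, but there may be uncountably many of them. The absence of a tree of exceptions implies that a single summable sequence, which we call the *envelope*, eventually exceeds the hazards of every one of them. Alice also drops a parameter if a black swan appears on a date when its hazard is below the envelope. She refutes the theory when no parameter is left.

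Each parameter can now excuse the next black swan on only finitely many dates. Whatever Bob's randomization, Nature can spread that swan over so many dates that any one parameter is unlikely to excuse it.

This is not yet enough, because the parameter may be fitted after the fact. To survive, however, a fitted parameter must distinguish the actual dates of the black swans from dates at which they might equally well have come. It must therefore encode an infinite sequence of coin tosses. A parameter space rich enough for this would again contain a tree of exceptions.

### B. *Extension to Smooth Parameters*

Let a theory also state an integer $B\ge1$. Let it assert only that, for some $\theta$, every true one-step probability lies between $1/B$ and $B$ times the probability in Definition 1. This accommodates any number of additional logit coefficients, provided that their total contribution to the log odds is bounded. The corresponding regressors may depend on past outcomes. Propositions 1–4 hold for these theories as well, as explained at the end of the Appendix.

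## III. Contracts and Trees of Exceptions

**Proposition 2.** *Suppose that $\Theta$ contains a tree of exceptions. Then $V_U\ge V_I$ for every contract.*

In particular, consider any test that refutes true theories with probability at most $\varepsilon$. For every $\delta>0$, an uninformed expert can avoid refutation with probability at least $1-\varepsilon-\delta$ on every path.

Olszewski and Sandroni (2011, Proposition 6) reduce general contracts to refutation contracts by an approximation under one probability measure. A theory here involves many measures, so our proof treats general contracts directly.

### A. *Intuition for Proposition 2*

For a fully specified theory, a close fit to a process over many dates says nothing about the fit thereafter. Refutation contracts exploit this discontinuity.

A tree of exceptions lets Bob repair it. He can reserve a late interval of dates for a new exception, under which the theory follows some other process, while the parameters already in use are unaffected. One theory has room for countably many such provisions. A diagonal argument then shows that a sufficiently large set of theories that fits a process also fits all nearby processes.

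Compactness of $\Delta(\Omega)$ allows Bob to confine himself to a compact set of announcements on which each transfer varies continuously. On that set, a minimax argument supplies his randomization.

### B. *The Line of Demarcation*

The two propositions combine to give our main result.

**Proposition 3.** *For every parameter space $\Theta$, the following are equivalent.*

*(a) Some contract screens.*

*(b) Some refutation contract screens.*

*(c) $\Theta$ contains no tree of exceptions.*

*No verification contract screens, whatever $\Theta$ may be.*

The last assertion follows from the argument of Olszewski and Sandroni (2011). The equivalence identifies the exact range of parameter spaces over which their asymmetry between refutation and verification persists.

### C. *Counting Parameters*

**Proposition 4.** *(i) Let $X=\mathbb Q$ and fix $k$. Let $\Theta$ consist of the functions $\theta:X\to R$ that change value at most $k$ times along every increasing sequence. Then a refutation contract screens.*

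*(ii) Let $X=\mathbb Q^2$ and $R=\{0,1\}$. Suppose that $\Theta$ contains, for all real $c_1$ and $c_2$, the indicator of $\{(z_1,z_2):z_1\ge c_1,\ z_2\ge c_2\}$. Then no contract screens.*

With two regimes, the family in (i) has $k$ unknown cutoffs and Vapnik–Chervonenkis dimension $k+1$. The smallest family in (ii) has two unknown cutoffs and dimension two. Neither count orders parameter spaces by their vulnerability to manipulation.

Nor does the failure in (ii) come from theories that say nothing. In that smallest family, the parameters produce at most $(t+1)^2$ patterns of regimes over any $t$ dates. After any history, therefore, some continuation of length $t$ has conditional probability at most $(t+1)^2/n^t$ under all parameters. Each theory makes bold predictions. It is the random choice among theories that protects Bob.

## IV. Conclusion

For switching theories with exogenous covariates, refutation can screen experts even when a continuum of parameter values is left open. It fails exactly when the parameter space supports an unending hierarchy of ad hoc exceptions, and in that case every other contract fails too.

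These results concern what is possible with unlimited data and experts who evaluate contracts by the worst case. We give no bound on the time needed for refutation, and we do not claim that the test or the manipulating strategy is computable.

## APPENDIX

### A. *Proof of Proposition 1*

Assume throughout this section that $\Theta$ contains no tree of exceptions. We use two published results.

*Rosenthal's dichotomy* (Rosenthal 1974). Every sequence of subsets of a set has a subsequence whose indicators converge pointwise, or a subsequence that is independent. Independence means that every finite pattern of membership and nonmembership is realized by some point.

*Boundedness of derivatives* (Kechris 1995, Theorems 34.10 and 35.23). Let $D$ be a Borel map on the space of compact subsets of a Polish space. Suppose that $D$ is monotone and $D(A)\subseteq A$. Iterate $D$ transfinitely, taking intersections at limit stages. If the iterates of every member of an analytic family reach the empty set, then they all do so by one countable stage.

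For a nonempty finite $F\subseteq\Theta$, define the *hull* of $F$ as the set of $\theta\in\Theta$ such that, for every $\xi\in X$, some $\theta'\in F$ has $\theta'(\xi)=\theta(\xi)$.

**Lemma A1.** *(i) Every closed $Z\subseteq\Theta$ is covered by countably many hulls of finite subsets of $Z$.*

*(ii) Every sequence in $X$ has a subsequence along which each $\theta\in\Theta$ is eventually constant.*

*Proof.* (i) Suppose that $Z$ has no such cover. Remove from $Z$ all relatively open sets that are covered by countably many hulls of finite subsets of $Z$. Since $Z$ has a countable base, the removed set is itself so covered. The remainder $Z'$ is therefore nonempty and compact, and no nonempty relatively open subset of $Z'$ lies in the hull of a finite subset of $Z$.

List the nodes so that each comes after its proper initial segments. We define $(\xi_u,y_u)$ in this order. We maintain a nonempty relatively clopen set $V_v\subseteq Z'$ for each treated node $v$, and also for the empty sequence, starting from $V_\varnothing=Z'$. The invariant is that, for every treated $u$ and every $\theta\in V_v$, we have $\theta(\xi_u)=y_u$ if and only if $u\preceq v$.

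Let $u$ be the next node, and let $p$ be $u$ with its last term deleted. Form $F$ by choosing one point from each current $V_v$. Some $\theta\in V_p$ lies outside the hull of $F$. Choose $\xi_u$ such that no member of $F$ takes the value $y_u=\theta(\xi_u)$ there. Put

$$V_u=\{\theta'\in V_p:\theta'(\xi_u)=y_u\},$$

and then replace each earlier $V_v$ with $\{\theta'\in V_v:\theta'(\xi_u)\ne y_u\}$. All these sets are nonempty, and the invariant is preserved.

For each node $v$, the successive versions of $V_v$ are decreasing compact sets. Choose $\theta_v$ in their intersection. Then (3) holds, a contradiction.

(ii) Let $(z_k)$ be the sequence. For each $y\in R$ in turn, apply Rosenthal's dichotomy to the clopen sets $\{\theta:\theta(z_k)=y\}$. If a subsequence were independent, compactness would imply that every infinite pattern of membership is realized. Indexing that subsequence by the nodes would give a tree of exceptions. Hence the indicators converge along a common subsequence for all $y$. ∎

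Fix a history $h$. For $t>|h|$, let $a_t(\theta)$ be the probability of a black outcome that $f$ prescribes at date $t$, under $\theta$, when $h$ has been followed only by white outcomes. We suppress its dependence on $f$ and $h$. It is jointly continuous in $(f,\theta)$, and depends on $\theta$ only through $\theta(x_t)$.

**Lemma A2.** *For every $h$ and all $C,\eta>0$, there is a Borel map from theories to nonnegative sequences $(e_t)_{t>|h|}$ such that $\sum_te_t\le\eta$ and, for every $\theta\in\Theta$,*

$$\sum_t a_t(\theta)\le C\quad\Longrightarrow\quad a_t(\theta)\le e_t\ \text{ for all sufficiently large }t. \tag{A1}$$

*Proof.* The set $Z_f=\{\theta:\sum_ta_t(\theta)\le C\}$ is closed. Let $A_f\subseteq[0,1]^{\mathbb N}$ be its image under $\theta\mapsto(a_t(\theta))_t$. Because $\Theta$ is compact, the correspondence $f\mapsto A_f$ has a closed graph. It is thus a Borel map into the compact subsets of $[0,1]^{\mathbb N}$.

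Call $A\subseteq[0,1]^{\mathbb N}$ *dominated* if $\sum_t\sup_{a\in A}a_t<\infty$, where $\sup\varnothing=0$. The closure of a dominated set is dominated. If $\theta$ lies in the hull of a finite $F\subseteq Z_f$, then $a_t(\theta)\le\sum_{\theta'\in F}a_t(\theta')$ for all $t$. By Lemma A1(i), $A_f$ is a countable union of closed dominated sets.

Let $(O_m)$ be a countable base of $[0,1]^{\mathbb N}$. For compact $A$, put

$$D(A)=A\setminus\bigcup\{O_m:A\cap O_m\text{ is dominated}\}.$$

This map is monotone. It is Borel, since each function $A\mapsto\sup_{a\in A\cap O_m}a_t$ is lower semicontinuous and countable intersection is a Borel operation on compact sets. By Baire's theorem, $D(A)\ne A$ for every nonempty closed $A\subseteq A_f$. So the iterates of $A_f$ reach the empty set. The family $\{A_f:f\in\mathcal T\}$ is analytic, and hence there is a countable ordinal $\alpha$ with $D^\alpha(A_f)=\varnothing$ for all $f$.

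For each $\beta<\alpha$ and each $m$, take the coordinatewise supremum of $D^\beta(A_f)\cap O_m$ if it is summable, and the zero sequence otherwise. Enumerating the pairs $(\beta,m)$ gives summable sequences $c^1,c^2,\ldots$ that are Borel in $f$. Every point of $A_f$ is removed at some stage, and so is bounded above by one of them.

Let $m_k$ be the first date such that $\sum_{t\ge m_k}c^k_t\le\eta2^{-k}$. Then $e_t=\sum_kc_t^k\,\mathbf 1\{t\ge m_k\}$ has the required properties. ∎

**The test.** Divide a path into *spells*, each ending with a black outcome. There may be a final spell that never ends. Put $\varepsilon_j=\varepsilon2^{-j-1}$ and $C_j=\log(1/\varepsilon_j)$. If spell $j$ begins after the history $h$, take the envelope $e$ given by Lemma A2 with $C=C_j$ and $\eta=\varepsilon_j$. A parameter $\theta$ is *dropped* at a date $t$ in this spell if

1. the outcome is white and $\sum_{|h|<l\le t}a_l(\theta)>C_j$; or
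2. the outcome is black and $a_t(\theta)\le e_t$.

The theory is refuted once every parameter has been dropped.

At any finite history, the remaining parameters form a clopen set, determined by finitely many covariate values and finitely many Borel inequalities. The test is therefore Borel. By compactness, a theory escapes refutation on a path if and only if some parameter is never dropped.

Under $P_{f,\theta}$, conditional on the history at which spell $j$ begins, the first rule drops $\theta$ with probability at most $\exp(-C_j)=\varepsilon_j$. The second does so with probability at most $\sum_te_t\le\varepsilon_j$. Summing over $j$ proves part (i) of Proposition 1.

For part (ii), define the set of dates at which the spell could end without dropping $\theta$:

$$E(f,h,\theta)=\Big\{t>|h|:\ \sum_{|h|<l<t}a_l(\theta)\le C_j\ \text{ and }\ a_t(\theta)>e_t\Big\}. \tag{A2}$$

This set is finite. If the total hazard exceeds $C_j$, the first inequality eventually fails. Otherwise, by (A1), the second does.

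**Lemma A3.** *Let $\zeta\in\Delta(\mathcal T)$, let $G$ be a finite set of histories after which a spell begins, and let $\eta>0$. There are distributions $\nu$, supported on finite sets of arbitrarily late dates, such that*

$$\int\max_{\theta\in\Theta}\nu\big(E(f,h,\theta)\big)\,d\zeta(f)\le\eta\qquad\text{for all }h\in G.$$

*Proof.* For fixed $h$ and $t$, the map $f\mapsto\{\theta:t\in E(f,h,\theta)\}$ is a Borel map into the countable discrete set of clopen subsets of $\Theta$. By Lusin's theorem, all these maps are continuous on some compact $\mathcal T'$ with $\zeta(\mathcal T')\ge1-\eta/2$.

The functions $\chi_t=\mathbf 1\{t\in E(f,h,\theta)\}$ are then continuous on the compact space $\mathcal T'\times G\times\Theta$. They converge pointwise to zero, and hence weakly to zero by dominated convergence. By Mazur's theorem, every tail of the sequence has a convex combination with supremum at most $\eta/2$. Let $\nu$ be its weights. ∎

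**Proof of part (ii).** Fix $\zeta$. Since refutation occurs in finite time, its $\zeta$-probability is a lower semicontinuous function of the path. The set on which this probability equals one is therefore a $G_\delta$. To prove density, it suffices to find a point of this set that extends an arbitrary history $h_1$ ending in a black outcome.

*Step 1: A random path.* Nature extends $h_1$ by placing one fixed black outcome at dates $\tau_1<\tau_2<\cdots$, and white outcomes elsewhere. The dates are independent, and $\tau_i$ has a finitely supported distribution $\nu_i$. For $i>1$, let $h_i$ be the history ending at $\tau_{i-1}$.

Once $\nu_1,\ldots,\nu_{i-1}$ are chosen, $h_i$ has finitely many possible values. Choose $\nu_i$ by Lemma A3 for these histories, with $\eta=2^{-i}$ and with support later than all of them.

Draw $f$ from $\zeta$, and draw a second sequence of dates $\tau_i'$ with the same distributions $\nu_i$. All draws are independent. Let $\mathcal A$ be the event that $f$ is not refuted on Nature's path. We show that $\Pr(\mathcal A)=0$.

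*Step 2: A surviving parameter recognizes the actual dates.* On $\mathcal A$, let $\theta^*$ be the lexicographically least parameter that is never dropped, for fixed enumerations of $X$ and $R$. It is a Borel function of $f$ and $(\tau_i)$, and does not depend on $(\tau_i')$. Put $E_i=E(f,h_i,\theta^*)$. On $\mathcal A$ we have $\tau_i\in E_i$ for all $i$, whereas

$$\Pr(\mathcal A\text{ and }\tau_i'\in E_i)\le2^{-i}.$$

By the Borel–Cantelli lemma, $\mathcal A$ has the same probability as the event $\mathcal A'\subseteq\mathcal A$ on which $\tau_i'\notin E_i$ for all large $i$.

Let $d_i=\min\{\tau_i,\tau_i'\}$. On $\mathcal A'$, for all large $i$, the two dates differ, and $\tau_i<\tau_i'$ holds exactly when $d_i\in E_i$. The first inequality in (A2) holds at $d_i$, because it holds at $\tau_i\ge d_i$. Thus, on $\mathcal A'$,

$$\tau_i<\tau_i'\quad\Longleftrightarrow\quad a_{d_i}(\theta^*)>e_{d_i}\qquad\text{for all large }i. \tag{A3}$$

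The right side is determined by $f$, $h_i$, $d_i$, and the single regime $\theta^*(x_{d_i})$.

*Step 3: No parameter can do this.* Condition on $f$ and on all the unordered pairs $\{\tau_i,\tau_i'\}$. If the two dates coincide for infinitely many $i$, then $\mathcal A'$ cannot occur. Otherwise, for the indices with distinct dates, the indicators $\omega_i=\mathbf 1\{\tau_i<\tau_i'\}$ are independent fair coins. The dates $d_i$ are now fixed, and $h_i$ depends only on earlier coins.

By Lemma A1(ii), there is an infinite set $I$ of these indices along which $\theta(x_{d_i})$ is eventually constant for every $\theta$. The set $I$ does not depend on the coins.

For $y\in R$, let $\hat\omega_i(y)$ be the indicator of the right side of (A3) with $y$ in place of $\theta^*(x_{d_i})$. It is a function of earlier coins. On $\mathcal A'$, some $y$ satisfies $\omega_i=\hat\omega_i(y)$ for all large $i\in I$. For each $y$, this requires predicting all but finitely many of an infinite sequence of fair coins, which has probability zero.

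The conditional probability of $\mathcal A'$ is therefore zero, and so $\Pr(\mathcal A)=0$. By Fubini's theorem, $\zeta$-almost every theory is refuted on some one path that extends $h_1$. ∎

### B. *Proof of Proposition 2*

Fix a tree of exceptions, and abbreviate $P_{f,\theta_v}$ to $P_{f,v}$. Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and let $\|P-Q\|_t$ be the same supremum over events determined by the first $t$ outcomes. For each measure, fix a version of its one-step conditional probabilities at all histories.

A *challenge* consists of a node $u$, a number $\eta\in(0,1)$, and a sequence $(Q_t)_{t\ge1}$ in $\Delta(\Omega)$. A theory $f$ *meets* the challenge if, for some date $t$ and some node $v$,

$$\|P_{f,v}-Q_t\|\le\|P_{f,u}-Q_t\|_t+\eta. \tag{A4}$$

A set of theories is *large* if, for every countable family of challenges, it contains a theory that meets them all. Otherwise it is *small*. Subsets of small sets are small. So are countable unions of small sets, since one can take the union of the corresponding families of challenges.

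Say that $L\subseteq\mathcal T$ *serves $Q$ within $\delta$* if

$$\{f\in L:\ \|P_{f,v}-Q\|\le\delta\text{ for some node }v\}$$

is large. If a countable union serves $Q$ within $\delta$, then so does one of its terms. No measurability of these sets is needed.

**Lemma A4.** *For every $\delta\in(0,1)$, the set $\mathcal T$ serves every $Q\in\Delta(\Omega)$ within $\delta$.*

*Proof.* Let challenges $(u_j,\eta_j,(Q_t^j)_t)$, $j\ge1$, be given. We construct a theory that meets them all and has $\|P_{f,v_0}-Q\|\le\delta$ for some node $v_0$.

*Step 1: Dates and a default law.* We choose dates $0=t_0<t_1<\cdots$ and weights $w_j>0$ inductively. Put $Q_0^0=Q$, $\eta_0=\delta$, and $w_0=1$.

Given $t_j$ and $w_j$, let $\rho_j$ be the conditional probabilities of $Q^j_{t_j}$. Let $\mu_j$ draw the first $t_j$ outcomes uniformly and then follow $\rho_j$. Put $\Lambda_j=\sum_{i\le j}w_i\mu_i$ and $c_j=n^{t_j}/w_j$.

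For $h\in S^{t_j}$, the measure $P^h=\mu_j(\cdot\mid h)$ has a density with respect to $\Lambda_j$ that is bounded by $c_j$. Let $g^h_t$ be the conditional expectation of this density, under $\Lambda_j$, given the first $t$ outcomes. Write $|\cdot|$ for the variation norm of a signed measure, so that $|P-P'|=2\|P-P'\|$ for probability measures. By martingale convergence, we can choose $t_{j+1}>t_j$ such that

$$|g^h_{t_{j+1}}\Lambda_j-P^h|\le\eta_j/2\qquad\text{for all }h\in S^{t_j}.$$

Then set $w_{j+1}=2^{-j-1}\min_{i\le j}\eta_i/(2c_i)$.

The finite measure $\Lambda=\sum_jw_j\mu_j$ gives positive mass to every history. Let $\lambda$ be its conditional probabilities. Since $|\Lambda-\Lambda_j|\le\eta_j/(2c_j)$, we have $|g^h_{t_{j+1}}\Lambda-P^h|\le\eta_j$.

Let $\tilde P^h$ agree with $P^h$ through date $t_{j+1}$ and follow $\lambda$ afterward. The measure $g^h_{t_{j+1}}\Lambda$ also follows $\lambda$ after that date. Its distance from $\tilde P^h$ in the norm $|\cdot|$ therefore equals the distance between their marginals on $S^{t_{j+1}}$, which is at most $\eta_j$. Hence

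$$\|\tilde P^h-P^h\|\le\eta_j. \tag{A5}$$

*Step 2: The theory.* Choose any node $v_0$. For $j\ge1$, choose a child $v_j$ of $u_j$ that is not an initial segment of any of $v_0,\ldots,v_{j-1}$. For $t_j<t\le t_{j+1}$ and $|h|=t-1$, put

$$x_t=\xi_{v_j},\qquad
\pi(h,y)=\begin{cases}\rho_j(h)&\text{if }y=y_{v_j},\\ \lambda(h)&\text{otherwise.}\end{cases}$$

By (3), the parameter $\theta_{v_j}$ prescribes $\rho_j$ at these dates and $\lambda$ at all later dates. Its continuation after $h\in S^{t_j}$ is thus $\tilde P^h$. By (A5),

$$\|P_{f,v_j}-Q^j_{t_j}\|\le\|P_{f,v_j}-Q^j_{t_j}\|_{t_j}+\eta_j.$$

For $j=0$, this says that $\|P_{f,v_0}-Q\|\le\delta$. For $j\ge1$ and $i<j$, we have $v_i\preceq v_j$ if and only if $v_i\preceq u_j$. So $P_{f,v_j}$ and $P_{f,u_j}$ agree through date $t_j$, and challenge $j$ is met. ∎

**Lemma A5.** *Suppose that $L$ serves $P$ within $\delta$, and let $\eta\in(0,1)$. For all sufficiently large $t$, the set $L$ serves within $\delta+2\eta$ every $Q$ with $\|Q-P\|_t\le\eta$.*

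*Proof.* Since $\|\cdot\|_t$ increases with $t$, it suffices to find one such $t$. There are countably many nodes, so $L'=\{f\in L:\|P_{f,u}-P\|\le\delta\}$ is large for some $u$.

Suppose that for every $t$ there is a $Q_t$ with $\|Q_t-P\|_t\le\eta$ for which

$$L_t=\{f\in L:\|P_{f,v}-Q_t\|\le\delta+2\eta\text{ for some }v\}$$

is small. By (A4), every member of $L'$ that meets the challenge $(u,\eta,(Q_t))$ belongs to some $L_t$. The theories that fail this challenge form a small set. Thus $L'$ is covered by countably many small sets, a contradiction. ∎

**Proof of the proposition.** Normalize the contract so that $0\le U\le1$. Let $U_t$ be the partial sum of (1) through date $t$, truncated to $[0,1]$. Then $U_t\to U$ everywhere. Fix $\delta\in(0,1)$, and put

$$\eta_j=\delta2^{-j},\qquad \delta_0=\delta,\qquad \delta_j=\delta_{j-1}+2\eta_j\le3\delta.$$

*Step 1: Coding the announcements.* There are only countably many functions $U_t(\cdot,s)$, and each is Borel. Countably many Borel functions become continuous in a finer Polish topology, and every nonempty Polish space is a continuous image of $\mathbb N^{\mathbb N}$ (Kechris 1995, Theorems 13.11 and 7.9). So there is a continuous surjection $\psi:\mathbb N^{\mathbb N}\to\mathcal T$ for which each $U_t(\psi(\cdot),s)$ is continuous.

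For each theory $f$, use (2) to choose a code $\varphi(f)\in\mathbb N^{\mathbb N}$ such that $U^f=U(\psi(\varphi(f)),\cdot)$ satisfies

$$\int U^f\,dP_{f,\theta}\ge V_I-\delta\qquad\text{for all }\theta\in\Theta. \tag{A6}$$

Define $U_t^f$ in the same way. The map $\varphi$ need not be measurable.

*Step 2: A compact set of codes.* We construct finitely many *cells* at each level $j\ge0$. A cell of level $j$ is a pair $(L,N)$, where $N\subseteq\Delta(\Omega)$ is compact and $L$ serves every member of $N$ within $\delta_j$. By Lemma A4, we may take $(\mathcal T,\Delta(\Omega))$ as the only cell of level zero.

Let $(L,N)$ be a cell of level $j-1$, and let $P\in N$. For integers $k$ and $T\ge j$, consider the theories $f\in L$ such that $\varphi(f)_j=k$ and

$$\int\Big(U^f-\max_{j\le l\le T}U_l^f\Big)^+dP\le\eta_j. \tag{A7}$$

These countably many sets cover $L$, by dominated convergence. One of them, $L'$, therefore serves $P$ within $\delta_{j-1}$. By Lemma A5, there is a $t\ge T$ such that $L'$ serves within $\delta_j$ every member of

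$$N'=\{Q:\|Q-P\|_t\le\eta_j\}.$$

This is a compact neighborhood of $P$, so finitely many such sets cover $N$. The corresponding pairs $(L',N')$ are the *successors* of $(L,N)$. Each retains the data $(P,k,T,t)$ used to define it.

Let $b_j$ be the largest of the numbers $k$ and $T$ at level $j$. Define

$$K=\{z\in\mathbb N^{\mathbb N}:z_j\le b_j\text{ for all }j\},\qquad
Y_j(z,s)=\max_{j\le l\le b_j}U_l(\psi(z),s).$$

The set $K$ is compact. Each $Y_j$ is continuous in $z$ and depends on finitely many outcomes.

*Step 3: A reply to every mixture.* We claim that, for all nonnegative measures $\nu_1,\ldots,\nu_J$ on $\Omega$ whose masses sum to one,

$$\max_{z\in K}\ \sum_{j=1}^J\int Y_j(z,s)\,d\nu_j(s)\ge V_I-6\delta. \tag{A8}$$

Start with $Q_0=\sum_j\nu_j$ and the cell of level zero. Given a cell $(L_{j-1},N_{j-1})$ with $Q_{j-1}\in N_{j-1}$, choose a successor $(L_j,N_j)$ with $Q_{j-1}\in N_j$. Let $(P_j,k_j,T_j,t_j)$ be its data. Let $\tilde\nu_j$ agree with $\nu_j$ through date $t_j$ and follow the conditional probabilities of $P_j$ afterward. Put

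$$Q_j=\sum_{i\le j}\tilde\nu_i+\sum_{i>j}\nu_i.$$

The measures $Q_j$ and $Q_{j-1}$ agree through date $t_j$. Hence $Q_j\in N_j$, and the construction continues.

Since $L_J$ serves $Q_J$ within $3\delta$, some $f\in L_J$ and some node $v$ satisfy $\|P_{f,v}-Q_J\|\le3\delta$. By (A6),

$$\sum_j\int U^f\,d\tilde\nu_j\ge V_I-4\delta. \tag{A9}$$

Now fix $j$. The measure $\tilde\nu_j$ is bounded above by the probability measure that agrees with $Q_{j-1}$ through date $t_j$ and then follows $P_j$. That measure is within $\eta_j$ of $P_j$. Since $f\in L_j$, inequality (A7) gives

$$\int U^f\,d\tilde\nu_j\le\int\max_{j\le l\le T_j}U_l^f\,d\tilde\nu_j+2\eta_j
\le\int Y_j(\varphi(f),s)\,d\nu_j(s)+2\eta_j.$$

The second inequality uses $T_j\le t_j$ and $T_j\le b_j$. Together with (A9), this shows that the sum in (A8) is at least $V_I-6\delta$ at $z=\varphi(f)$.

This code satisfies $z_j\le b_j$ for $j\le J$. By appending zero measures to the list, we obtain such codes with arbitrarily many bounded coordinates. A subsequence of them converges to a point of $K$, and continuity yields (A8).

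*Step 4: Randomization.* We use the following form of the minimax theorem of Fan (1953). If every convex combination from a family of continuous functions on a compact metric space has maximum at least $c$, then some probability measure gives every function in the family an expectation of at least $c$.

By (A8), there is a $\sigma\in\Delta(K)$ such that

$$\int Y_j(z,s)\,d\sigma(z)\ge V_I-6\delta\qquad\text{for all }j\text{ and }s.$$

As $j\to\infty$, $Y_j(z,s)$ converges to $U(\psi(z),s)$. Let $\zeta$ be the image of $\sigma$ under $\psi$. By dominated convergence, $\zeta$ yields at least $V_I-6\delta$ on every path. Since $\delta$ was arbitrary, $V_U\ge V_I$. ∎

### C. *Proofs of Propositions 3 and 4*

**Proof of Proposition 3.** Proposition 1 and the contract described after it show that (c) implies (b). Clearly (b) implies (a), and Proposition 2 shows that (a) implies (c).

Consider a verification contract, and let $\delta>0$. Every $P\in\Delta(\Omega)$ is generated by a theory whose laws do not depend on the regime. By monotone convergence, there are an announcement and a date at which the partial sum of (1) has $P$-expectation greater than $V_I-\delta$. The same inequality holds in a neighborhood of $P$.

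By compactness, finitely many announcements suffice for all $P$. Since the partial sums increase, one date suffices as well. The minimax theorem for finite games gives a mixture of these announcements that earns at least $V_I-\delta$ by that date on every path. Later transfers are nonnegative, so $V_U\ge V_I-\delta$. ∎

**Proof of Proposition 4.** (i) The set $\Theta$ is closed, because a violation of its defining condition involves finitely many covariate values. Suppose that it contains a tree of exceptions. By (3), children of a common parent that have the same label $y_u$ have distinct covariate values.

We choose nodes $u_1\preceq\cdots\preceq u_{k+1}$ and mark three covariate values at each step. At step $m$, consider the children of $u_{m-1}$, or the nodes of length one if $m=1$. Infinitely many of them share a label, and only finitely many points have been marked. So we can choose three with the same label whose covariate values span a closed interval containing no marked point. Mark these three values, and let $u_m$ be the node with the middle one.

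On each triple, $\theta_{u_{k+1}}$ equals the common label at the middle point and differs from it at both ends. Inserting a triple into the ordered list of marked points thus adds at least two changes of value and removes at most one. So $\theta_{u_{k+1}}$ changes value at least $k+1$ times, a contradiction. Proposition 3 now applies.

(ii) Choose nondegenerate closed intervals $[l_u,m_u]$ with rational endpoints, indexed by the nodes, as follows. Those of length-one nodes are pairwise disjoint. Those of the children of $u$ are pairwise disjoint and lie in $(l_u,m_u)$. Then $l_v\in[l_u,m_u]$ if and only if $u\preceq v$.

Put $\xi_u=(m_u,-l_u)$ and $y_u=1$, and let $\theta_v$ have the cutoffs $(l_v,-l_v)$. Then $\theta_v(\xi_u)=1$ exactly when $l_u\le l_v\le m_u$. This is a tree of exceptions, and Proposition 2 applies. ∎

**Remark.** For the theories of Section II.B, apply Lemma A2 separately for each integer $B$, with $C_j=B\log(1/\varepsilon_j)$ and $\eta=\varepsilon_j/B$. The true hazards lie between $a_t(\theta)/B$ and $Ba_t(\theta)$, so each rule again drops the true parameter with probability at most $\varepsilon_j$. The proof of Proposition 1(ii) is unchanged. The impossibility arguments need only the informed experts with $B=1$ and the fact that announcements form a Polish space.
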